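# A Short Proof of the Error Bounds of Cross-Fitted AIPW Estimators with Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Deng bounded the error of the cross-fitted augmented inverse probability weighting estimator of a mean by first bounding an oracle estimator and then showing that the two estimators are first-order equivalent. We prove their theorem, with the same assumptions and the same constant, without the oracle estimator or the equivalence step. The centered estimator is exactly the average of two martingales, one for each order in which the halves of the sample can be read, and Hoeffding's lemma applies to both. The argument also gives an inequality with an explicit remainder at every sample size, and it recovers the bounds for the unobserved group and for sub-Gaussian outcomes.

**Keywords:** augmented inverse probability weighting; cross-fitting; Hoeffding's lemma; missing data; non-asymptotic

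**MSC:** 62G32; 60E15

## 1. Introduction

When some outcomes in a sample are missing, the average of the others can be biased for the population mean. The bias can be removed if the outcomes are missing at random in the sense of Rubin [1]. The augmented inverse probability weighting (AIPW) estimator of Robins et al. [2] does so with two fitted models, one for the probability of observation and one for the outcome. In cross-fitting, as in Chernozhukov et al. [3], each half of the sample is evaluated with models fitted on the other half.

Wang and Deng [4] (Theorem 1) gave a Hoeffding-type error bound for the cross-fitted estimator. They apply McDiarmid's inequality to the oracle estimator, which uses the true models. They then expand the difference between the two estimators into three sums and show that each is negligible. The shortest variant known to us uses Hoeffding's inequality for the oracle and treats the difference as in Kennedy [5] (Lemma 1 and Proposition 1), through convergence of the fitted summand, a conditional Chebyshev inequality and a bias formula. Other finite-sample results on cross-fitting concern Gaussian approximation [6,7] and mean squared error [8].

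No oracle is needed if each unit is evaluated with models fitted on *earlier* data. The centered estimator is then a martingale, and Dudík et al. [9] (Theorem 3.9) bound it directly. The obstacle in cross-fitting is that each half is evaluated using the other, so neither comes first. One can bound the halves separately and combine them by convexity, following Hoeffding [10] (Section 5) and Blum et al. [11]. However, this gives the bound for $n/2$ observations and misses the constant in [4] by a factor of $\sqrt2$.

In this paper, we remove that loss by adding and subtracting one fixed function before using convexity. The estimator becomes the average of two martingales, each running over all $n$ units. What remains is a range check and the usual bias formula, both of which would be needed even for nonrandom models. Averaging a forward and a backward martingale is familiar from the work of Lyons and Zheng [12] on symmetric Markov processes; we have not seen it used for cross-fitting. The proof of the main theorem consists of Lemma 2 and Section 3.1. Sections 3.2 and 4 derive the other two AIPW bounds of [4].

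## 2. Notations

### 2.1. Missingness at Random

Let $Y$ be an outcome, $X$ a vector of covariates, and $Z\in\{0,1\}$ the indicator that $Y$ is observed. The data $O_1,\dots,O_n$ are independent copies of $O=(Z,ZY,X)$. The target is $\tau=E(Y)$. Write

$$e(x)=P(Z=1\mid X=x),\qquad m(x)=E(Y\mid X=x).$$

**Assumption 1** (Missingness at random). $Z\perp\!\!\!\perp Y\mid X$.

**Assumption 2** (Positivity). $e(X)>\eta$ *for a constant* $\eta\in(0,1)$.

For a possibly data-dependent function $f$, let $\mu(f)$ be its integral against the law of $O$, with the data held fixed, and let $\|f\|_2=\mu(f^2)^{1/2}$. Inequalities between functions are meant almost everywhere under this law.

### 2.2. Augmented Inverse Probability Weighting

Split $\{1,\dots,n\}$ into $\mathcal I_1$ and $\mathcal I_2$, independently of the data. For $l=1,2$, let $\widehat e_l$ and $\widehat m_l$ be fitted on the data *outside* $\mathcal I_l$, with $\widehat e_l\ne0$. The cross-fitted AIPW estimator is

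$$\widehat\tau=\frac1n\sum_{l=1}^2\sum_{i\in\mathcal I_l}\psi_l(O_i),\qquad 
\psi_l(O)=\widehat m_l(X)+\frac{Z\{Y-\widehat m_l(X)\}}{\widehat e_l(X)}. \tag{1}$$

## 3. Error Bounds for Bounded Outcomes

Call an integrable function $f$ *$C$-sub-Gaussian* if

$$\mu\big(\exp[\lambda\{f-\mu(f)\}]\big)\le \exp(\lambda^2C^2/2)\quad\text{for all }\lambda\in\mathbb R. \tag{2}$$

The only concentration result we quote concerns a single random variable.

**Lemma 1** (Hoeffding's lemma [10]). *If $|f|\le C$, then $f$ is $C$-sub-Gaussian.*

The next lemma deals with the dependence between the halves.

**Lemma 2** (Average of two martingales). *Let $C>0$, and let $g$ be a nonrandom $C$-sub-Gaussian function. For $l=1,2$, let a function $f_l$ and an event $A_l$ be determined by the data outside $\mathcal I_l$, and suppose that $2f_l-g$ is $C$-sub-Gaussian on $A_l$. On $A=A_1\cap A_2$, put*

$$S=\sum_{l=1}^2\sum_{i\in\mathcal I_l}\{f_l(O_i)-\mu(f_l)\}.$$

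*Then $P(A,\ |S|>Ct\sqrt n)\le2\exp(-t^2/2)$ for all $t>0$.*

**Proof.** Condition on the split. Put $h_l=2f_l-g$ and, on $A_l$,

$$S_l=\sum_{i\notin\mathcal I_l}\{g(O_i)-\mu(g)\}+\sum_{i\in\mathcal I_l}\{h_l(O_i)-\mu(h_l)\}.$$

A unit in $\mathcal I_l$ enters $S_l$ through $h_l$ and enters $S_{3-l}$ through $g$. Hence

$$S=(S_1+S_2)/2\quad\text{on }A.$$

Integrate first over the units in $\mathcal I_l$, during which $h_l$ and $A_l$ are fixed, and then over the other units. Applying (2) to each unit gives

$$E\{1_{A_l}\exp(\lambda S_l)\}\le\exp(n\lambda^2C^2/2).$$

By convexity of the exponential, $E\{1_A\exp(\lambda S)\}$ obeys the same bound. Apply Markov's inequality with $\lambda=\pm t/(C\sqrt n)$. □

In the rest of this section, $|Y|\le M$ for a constant $M>0$, so that also $|m|\le M$.

### 3.1. Mean Outcome

Put

$$\kappa=2/\eta-1>1,\qquad K=\kappa M,\qquad R=\max_{l=1,2}\|\widehat e_l-e\|_2\,\|\widehat m_l-m\|_2 .$$

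Let $A=A_1\cap A_2$, where $A_l$ is the event that

$$\eta\le\widehat e_l\le2,\qquad|\widehat m_l|\le M,\qquad|2\widehat m_l-m|\le K. \tag{3}$$

**Proposition 1.** *Under Assumption 1, for every $n$ and every $t>0$,*

$$P\left(A,\ |\widehat\tau-\tau|>\frac{Kt}{\sqrt n}+\frac R\eta\right)\le2\exp(-t^2/2). \tag{4}$$

**Proof.** Take

$$g(O)=\kappa ZY+(1-Z)m(X),$$

so that $|g|\le K$. We check that $|2\psi_l-g|\le K$ on $A_l$. For $Z=0$, this is the last condition in (3). For $Z=1$,

$$2\psi_l-g=2\widehat m_l+(2/\widehat e_l)(Y-\widehat m_l)-\kappa Y$$

is affine in $2/\widehat e_l\in[1,\kappa+1]$. Its values at the two endpoints are $\widehat m_l-(\kappa-1)Y$ and $Y-(\kappa-1)\widehat m_l$, and both lie in $[-K,K]$. By Lemma 1, Lemma 2 therefore applies with $f_l=\psi_l$ and $C=K$.

Next, $E(ZY\mid X)=e(X)m(X)$ by Assumption 1. Conditioning on $X$ and using the Cauchy–Schwarz inequality gives the standard bias bound on $A_l$:

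$$|\mu(\psi_l)-\tau|=\left|\mu\left(\frac{(\widehat e_l-e)(\widehat m_l-m)}{\widehat e_l}\right)\right|\le\frac R\eta. \tag{5}$$

Thus $|\widehat\tau-\tau|\le|S|/n+R/\eta$ on $A$, and (4) follows. □

The remaining assumptions of [4] concern the fitted models, for $l=1,2$, as $n\to\infty$.

**Assumption 3** (Sup-norm consistency). $\sup_x|\widehat m_l(x)-m(x)|\to_p0$ *and* $\sup_x|\widehat e_l(x)-e(x)|\to_p0$, *where $x$ ranges over the support of $X$.*

**Assumption 4** (Risk decay). $\sqrt n\,R\to_p0$.

In [4], risk decay says that the product of the two mean squared errors is $o(n^{-1})$. This implies Assumption 4 at once if the errors are conditional on the training data. If they are averaged over the training data, it does so by the Cauchy–Schwarz and Markov inequalities.

**Theorem 1** (Wang and Deng [4], Theorem 1). *Under Assumptions 1–4, for each $0<\epsilon<1$,*

$$|\widehat\tau-\tau|\le\sqrt{\frac{2(2/\eta-1)^2M^2\log(2/\epsilon)}{n}+o(n^{-1})} \tag{6}$$

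*with probability larger than $1-\epsilon$. The $o(n^{-1})$ term is nonrandom.*

**Proof.** Fix $C>K$. Apply Proposition 1 with $\eta'\in(0,\eta)$ and $M'>M$ in place of $\eta$ and $M$, chosen so that $(2/\eta'-1)M'<C$. With these constants, the true models satisfy (3) with a uniform positive margin, so $P(A)\to1$ by Assumption 3. Assumption 4 then gives

$$P(\sqrt n\,|\widehat\tau-\tau|>Ct)\le2\exp(-t^2/2)+o(1)\quad\text{for each }C>K,\ t>0. \tag{7}$$

To rewrite (7) as (6), let $u=\sqrt{2\log(2/\epsilon)}$, and let $q_n<\infty$ be the infimum of those $s\ge0$ with $P(\sqrt n|\widehat\tau-\tau|>s)<\epsilon$. Letting $C\downarrow K$ and $t\downarrow u$ in (7) shows that $\limsup q_n\le Ku$. Hence $s_n=\max(q_n,Ku)+1/n$ satisfies $P(|\widehat\tau-\tau|\le s_n/\sqrt n)>1-\epsilon$ for every $n$, and $s_n^2/n=K^2u^2/n+o(n^{-1})$. □

The $o(n^{-1})$ term depends on $\epsilon$, and no proof can avoid this. For example, take $Y=0$, $e=\widehat e_l=1/2$, $X$ standard exponential, and $\widehat m_l\equiv X_j/n$ for some $j\notin\mathcal I_l$. Assumptions 1–4 hold. On the event that all $Z_i$ vanish, $\widehat\tau\ge X_j/n^2$. Thus $P(\widehat\tau>s)\ge2^{-n}\exp(-n^2s)$ for $s>0$, which excludes a Gaussian tail at any fixed $n$.

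### 3.2. Mean Outcome in the Unobserved Group

Let $\tau_0=E(Y\mid Z=0)$ and $N_0=\sum_i(1-Z_i)$. The cross-fitted estimator of $\tau_0$ in [4] can be written as

$$\widehat\tau_0=\frac{1}{N_0}\Big(n\widehat\tau-\sum_{i=1}^nZ_iY_i\Big).$$

We set $\widehat\tau_0=0$ if $N_0=0$.

**Theorem 2.** *Under Assumptions 1–4 and $e(X)<1-\eta$, for each $0<\epsilon<1$,*

$$|\widehat\tau_0-\tau_0|\le\sqrt{\frac{8M^2\log(2/\epsilon)}{n\eta^4}+o(n^{-1})}$$

*with probability larger than $1-\epsilon$.*

**Proof.** Let $v(O)=ZY+(1-Z)\tau_0$. Then $|v|\le M$, $\mu(v)=\tau$ and, if $N_0>0$,

$$N_0(\widehat\tau_0-\tau_0)=\sum_{l=1}^2\sum_{i\in\mathcal I_l}(\psi_l-v)(O_i).$$

In the proof of Proposition 1, replace $\psi_l$ and $g$ by $\psi_l-v$ and $g-v$. Both range bounds become $K+M=2M/\eta$, and $|\mu(\psi_l-v)|\le R/\eta$ by (5). Therefore

$$P\left(A,\ \frac{N_0}{n}|\widehat\tau_0-\tau_0|>\frac{2Mt}{\eta\sqrt n}+\frac R\eta\right)\le2\exp(-t^2/2).$$

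Since $P(Z=0)>\eta$, the law of large numbers gives $P(N_0\ge n\eta)\to1$. Passing to $\eta'$ and $M'$ as before, we obtain (7) for $\widehat\tau_0-\tau_0$ with $2M/\eta^2$ in place of $K$. Conclude as in Theorem 1. □

This implies Theorem 3 of [4], in which the $\epsilon$ inside the logarithm is replaced by a number no larger than $\epsilon$.

## 4. Error Bounds for Sub-Gaussian Outcomes

We now drop the bound on $Y$. As in [4], let

$$\|V\|_G=\sup_{k\ge1}\left\{\frac{E(V^{2k})}{(2k-1)!!}\right\}^{1/(2k)},$$

and suppose that $\nu=\|m(X)\|_G$ and $\sigma=\|Y-m(X)\|_G$ are finite. This is a norm, it is monotone in $|V|$, and $\|1\|_G=1$. For $\|V\|_G<\infty$, Jensen's inequality, the arithmetic–geometric mean inequality and the power series of $\cosh$ give, in that order,

$$E\exp\{\lambda(V-EV)\}\le E\exp(\lambda V)\,E\exp(-\lambda V)\le\{E\cosh(\lambda V)\}^2\le\exp(\lambda^2\|V\|_G^2). \tag{8}$$

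**Theorem 3** (Wang and Deng [4], Theorem 4). *Under Assumptions 1–4, for each $0<\epsilon<1$,*

$$|\widehat\tau-\tau|\le\sqrt{\frac{16(\sigma/\eta+\nu)^2\log(2/\epsilon)}{n}+o(n^{-1})}$$

*with probability larger than $1-\epsilon$.*

**Proof.** Fix $d\in(0,\eta)$, and now let $A_l$ be the event that $|\widehat e_l-e|\le d$ and $|\widehat m_l-m|\le d$. Then $P(A_l)\to1$. On $A_l$, with the fitted models held fixed, (1) gives

$$\|\psi_l\|_G\le B_d:=\nu+d+\frac{\sigma+d}{\eta-d}.$$

By (8), Lemma 2 applies with $f_l=\psi_l$, $g=0$ and $C=2\sqrt2B_d$. As in (5), the bias is at most $R/(\eta-d)=o_p(n^{-1/2})$. Since $d$ is arbitrary, (7) holds with $2\sqrt2(\sigma/\eta+\nu)$ in place of $K$. Conclude as in Theorem 1. □

## 5. Discussion: Relation to First-Order Equivalence

A proof through the oracle estimator $\widehat\tau^*$ has two random errors to control, $\widehat\tau^*-\tau$ and $\widehat\tau-\widehat\tau^*$. The proof above has one. It does not expand $\widehat\tau-\widehat\tau^*$, prove that the fitted summands converge, or compute a variance. Consistency serves only to place the fitted models in the fixed ranges (3).

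Indeed, Proposition 1 applies where first-order equivalence is false. If $\eta\le1/2$, then $K\ge3M$, and the last condition in (3) follows from the second. Clipping $\widehat e_l$ to $[\eta,1]$ and $\widehat m_l$ to $[-M,M]$ then gives $P(A)=1$, however poor the fits are. If moreover the propensity score is known and $\widehat e_l=e$, as in a randomized experiment, then $R=0$ and

$$P(\sqrt n\,|\widehat\tau-\tau|>s)\le2\exp\left\{-\frac{s^2}{2(2/\eta-1)^2M^2}\right\}\quad\text{for all }n\text{ and }s>0.$$

This is the tail bound that [4] proves for the oracle. It covers, for instance, $Y=M$, $e=\widehat e_l=1/2$ and $\widehat m_l=0$, where $\sqrt n(\widehat\tau-\widehat\tau^*)=Mn^{-1/2}\sum_i(2Z_i-1)$ does not tend to zero.

We have kept the constants of [4], which are not optimal for small $\eta$. Sandoval et al. [13] obtain finite-sample intervals of the optimal order in the propensity score for randomized experiments. When the propensity score is unknown, $R$ is unobserved, so turning (4) into a confidence interval requires a separate bound on the errors of the fitted models.
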